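\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,algorithm,algorithmic}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\st}{\mathfrak{s}}
\newcommand{\stl}{\mathfrak{s}_{\rm lin}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[2]{\par\medskip\noindent\textbf{#1} (#2)\ }
\newcommand{\pf}{\par\smallskip\noindent\textbf{\textit{Proof:}} }
\newcommand{\eop}{\hfill$\blacksquare$\par\medskip}

\begin{document}
\title{Federated Distributionally Robust Optimization over a Family of
Uncertainty Sets: Round Complexity with Non-Convex Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated distributionally robust optimization (FDRO) requires a prior
distribution, a degree of robustness and a type of uncertainty set to be fixed
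before training. We ask how many communication rounds are needed to postpone
this choice, that is, to obtain an $\eps$-stationary model for \emph{every}
member of a family of uncertainty sets. The losses are smooth, bounded and
non-convex. In a round all workers return their exact loss and gradient at one
model, and computation at the master is not counted. A single set then costs
$\Theta(1/\eps)$ rounds. We attach to each family a scale-sensitive star number
$\st(\eta)$ and the integral $H(\eps)=\eps^{-1}\int_\eps^1\st(\eta)\,d\eta$. For
an arbitrary family, one deterministic trajectory of $H(\eps/32)$ rounds serves
all members, up to logarithmic factors in $H$ and in a covering number of the
family. No parametrization of the family is assumed. We prove matching lower
bounds, up to these logarithms and a constant change of $\eps$. They hold for
every family when a descent solver is used as a black box. They also hold
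against all randomized algorithms for every family of $CD$-norm, box, polyhedral
or Wasserstein-1 sets with a fixed constraint matrix, with constants depending
on that matrix. As a consequence, a Lipschitz family that is jointly convex in
$k$ parameters costs $\widetilde{\mathcal O}(\eps^{-\max\{1,k/2\}})$ rounds, and
this exponent is optimal. In particular, two such parameters can be left open at
a polylogarithmic price in rounds.
\end{abstract}

\begin{IEEEkeywords}
Distributionally robust optimization, federated learning, uncertainty set,
solution path, star number, complexity analysis.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{I}{n} federated learning, $N$ workers train a common model without
pooling their data. When the local distributions differ, a model with small
average loss may serve some workers badly. Federated distributionally robust
optimization (FDRO) \cite{mohri,deng,jiao} guards against this by solving
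\begin{equation}\label{eq:fdro}
\min_{w\in\W}\;F_P(w),\qquad F_P(w):=\max_{p\in P}\sum\nolimits_j p_jf_j(w),
\end{equation}
where $f_j$ is the loss of worker $j$ and the uncertainty set $P$ is a nonempty
closed convex subset of the probability simplex $\Delta_N$.

Jiao, Yang and Song \cite{jiao} studied Eq.~\eqref{eq:fdro} with non-convex
losses. Besides asynchronous updating, they identified two requirements: making
use of a prior distribution, and adjusting the degree of robustness to the
scenario. They proposed the $CD$-norm set, which has a prior $q$ and a budget
$\Gamma$, and discussed how to choose between it and five other types of sets.
Their algorithm, like those of \cite{mohri,deng}, trains for one set at a time.

\textbf{Motivation:} The appropriate prior and budget are often known only after
the resulting models have been compared. One would therefore like to train once
for a whole family $\F$ of uncertainty sets and choose afterwards. For
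non-convex losses it is unclear how much work can be shared. A small change of
$P$ can destroy a stationary point and start a long descent, and progress for
one set can undo progress for another. Three questions arise. Can a continuum of
sets be served at about the cost of one? Which property of the family determines
the cost? Can a method that exploits the gradients freely do better than a good
schedule of ordinary descent steps?

We answer these questions through one quantity. The \emph{star number}
$\st(\eta)$ is the largest number of sets in $\F$ that can each be given a loss
vector which it prefers, by a margin $\eta$, to the vectors given to all the
others. Such a configuration suggests an obstruction: there is room for
$\st(\eta)$ separate descents of depth $\eta$, and each takes about $\eta/\eps$
steps. Our main theorem shows that, up to logarithmic factors, a good schedule
meets no other obstruction.

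\textbf{Contributions.} Throughout, the losses are smooth with values in $[0,1]$
and gradients are exact. We count rounds, each of which evaluates one model, and
we do not count computation at the master. Let
$H(\eps)=\eps^{-1}\int_\eps^1\st(\eta)\,d\eta$.

\begin{enumerate}
\item For \emph{every} family $\F$, a deterministic algorithm serves all members
in $\mathcal O(H\log^4\!H\,\log 2n)$ rounds, where $H=H(\eps/32)$ and $n$ is a
covering number of $\F$ (Theorem~1). The constant is universal. The algorithm
follows a single trajectory and only changes the set that drives the next step.

\item We prove two lower bounds. One uses a linear variant of the star number
and holds for all randomized algorithms, on constrained instances of high
dimension (Theorem~2). The other uses $\st$ itself and holds for all methods
that call a descent solver as a black box (Theorem~3).

\item For every family of polytopes with a fixed constraint matrix, the two star
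numbers agree up to a factor depending only on that matrix. Hence $H$ determines
the round complexity of each such family, up to constants depending on the
matrix, powers of $\log(1/\eps)$ and a constant change of $\eps$ (Theorem~4).
This covers $CD$-norm sets with fixed widths and an arbitrary collection of
priors and budgets.

\item Lipschitz families that are jointly convex in $k$ parameters cost
$\widetilde{\mathcal O}(\eps^{-\max\{1,k/2\}})$ rounds. This applies to all six
types of sets in \cite{jiao}. The exponent is optimal for $k\le2$, and for
larger $k$ when the prior moves far enough in $k$ directions (Theorem~5). The
standard analysis of warm starts along a grid gives $\mathcal O(\eps^{-k})$.
\end{enumerate}

\section{Preliminaries}

\subsection{FDRO over a Family of Uncertainty Sets}

Write $f=(f_1,\dots,f_N)$, let $\nabla f$ be its Jacobian, and put
$\sigma_P(y)=\max_{p\in P}p^\top y$, so that $F_P=\sigma_P\circ f$. Since
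$P\subseteq\Delta_N$, the function $\sigma_P$ is monotone, maps $[0,1]^N$ into
$[0,1]$, and satisfies
\begin{equation}\label{eq:equiv}
\sigma_P(ay+b\one)=a\,\sigma_P(y)+b\qquad(a\ge0,\ b\in\R).
\end{equation}

\head{Assumption 1}{Smoothness and boundedness} The set $\W\subseteq\R^d$ is
nonempty, closed and convex. On $\W$, each $f_j$ takes values in $[0,1]$ and has
an $L$-Lipschitz gradient.

\head{Definition 1}{Stationarity gap} For $w,z\in\W$ let
\[
M_P(z;w)=\sigma_P\big(f(w)+\nabla f(w)(z-w)\big)+\tfrac L2\|z-w\|^2,
\qquad
\G_P(w)=F_P(w)-\min_{z\in\W}M_P(z;w).
\]
The model $w$ is \emph{$\eps$-stationary} for $P$, or \emph{serves} $P$, if
$\G_P(w)\le\eps$.
\medskip

This is the decrease predicted by the prox-linear method; see \cite{dp}. If $P$
is a single point and $\W=\R^d$, then $\G_P=\|\nabla F_P\|^2/(2L)$. Thus $\eps$
is on the scale of a squared gradient norm, as in \cite{jiao}, although the gap
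there is defined through a Lagrangian and the two criteria differ. Smoothness
gives $F_P(z)\le M_P(z;w)$. Hence the minimizer $w^+$ of $M_P(\cdot\,;w)$ over
$\W$ satisfies
\begin{equation}\label{eq:descent}
F_P(w^+)\le F_P(w)-\G_P(w),
\end{equation}
and one set is served after $\mathcal O(1/\eps)$ such steps.

\head{Definition 2}{Round complexity} In a \emph{round}, the master sends one
model $w\in\W$ to the workers and receives $f(w)$ and $\nabla f(w)$. An
algorithm \emph{solves} a nonempty family $\F$ if, after its last round, it
assigns to every $P\in\F$ a model that serves $P$. We denote by $R(\F,\eps)$ the
least number of rounds in which some randomized algorithm, knowing $\F$, $\W$
and $L$, solves $\F$ with probability at least $1/2$ on every instance of
Assumption~1, in every dimension.
\medskip

Once $w$ has been evaluated, the master knows $\G_P(w)$ for all $P$ without
further communication. Rescaling $w$ changes $L$ and leaves the gap unchanged,
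so $L$ does not appear in our bounds.

\subsection{Solution Paths and Related Work}

For convex problems with an objective that is concave in one parameter, Giesen
et al.\ \cite{giesen} show that $\mathcal O(\eps^{-1/2})$ solutions approximate
the whole path. Ndiaye et al.\ \cite{ndiaye} relate such counts to the
regularity of the loss. Dong et al.\ \cite{dong} count gradient evaluations and
allow several parameters, under smoothness and strong convexity. Approximate
Pareto sets \cite{py} and portfolios \cite{gms} are small collections of
solutions that are globally near-optimal for many objectives. They are computed
with global or approximation solvers, which are not available for
Eq.~\eqref{eq:fdro}. Recent methods for tracing Pareto fronts in learning
include \cite{surf,celik}. For one smooth non-convex objective the optimal rate
is due to Carmon et al.\ \cite{cdhs}, whose hard function we use. We know of no
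published characterization of the cost of a given family of non-convex robust
problems.

Our complexity measure is modeled on the star number of Hanneke and Yang
\cite{hy} in active learning, of which Foster et al.\ \cite{foster} give a
scale-sensitive version. Proving that a strategy exists by examining the
opponent's side of a game is a familiar device in online learning \cite{aabr}.
The sampling step in Lemma~2 is in the spirit of Maurey's empirical method
\cite{pisier}.

\section{One-Trajectory Uncertainty Set Scheduling}\label{sec:alg}

We now describe \textbf{O}ne-trajectory u\textbf{N}certainty set
s\textbf{C}h\textbf{E}duling (ONCE). Let $n(\eps)$ be the least number of cells
in a partition of $\F$ such that
\begin{equation}\label{eq:cell}
|\sigma_P(y)-\sigma_{P'}(y)|\le\eps/4\qquad\text{for all }y\in[0,1]^N
\end{equation}
whenever $P$ and $P'$ share a cell. This covering number is finite, because the
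functions $\sigma_P$ are uniformly bounded and uniformly Lipschitz on the cube.
Fix such a partition and identify each cell with one of its members $\theta$. A
cell is \emph{open} if some member is served by none of the models evaluated so
far.

Suppose that $\theta$ is open and that $P$ is such a member. The current model
$w$ has $\G_P(w)>\eps$. By Eqs.~\eqref{eq:descent} and \eqref{eq:cell}, the
prox-linear step for $P$ lowers $\sigma_\theta(f(w))$ by at least
\[
\delta:=\eps/2 .
\]
We use no other property of the step. In particular, it may increase the
objectives of other cells. Every run is therefore a play of the following game.

\head{Definition 3}{Descent game} A position is a pair $(y,U)$, where
$y\in[0,1]^N$ and $U$ is a set of cells. The master chooses $\theta\in U$. The
opponent replies with any position $(y',U')$ such that
\begin{equation}\label{eq:legal}
\sigma_\theta(y')\le\sigma_\theta(y)-\delta,\qquad U'\subseteq U.
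\end{equation}
The master \emph{forces} a condition within $t$ moves if the condition already
holds, or if $t\ge1$ and there is $\theta\in U$ such that it forces the
condition within $t-1$ moves after every legal reply to $\theta$.
\medskip

ONCE works in stages. With $H$ as in Eq.~\eqref{eq:H} below, set
\begin{equation}\label{eq:par}
J=\min\{i\in\mathbb N:\ i\ge1,\ 2^i\ge i\,H(\eps/32)\},\qquad T=2^J,\qquad
\alpha=\frac1{100J^3}.
\end{equation}
Lemma~3 shows that from every position the master can force the number of open
cells to shrink by the factor $1-\alpha$ within $T$ moves. The strategy is
defined by backward induction in Definition~3 and needs no communication. The
procedure is summarized in Algorithm~\ref{alg}.

\begin{algorithm}[t]
\caption{ONCE}\label{alg}
\begin{algorithmic}
\STATE \textbf{Initialization:} evaluate any $w\in\W$, and let $U$ be the set of
open cells.
\WHILE{$U\ne\emptyset$}
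\STATE set $U^\circ=U$, and take a strategy that forces
$|U|\le(1-\alpha)|U^\circ|$ within $T$ moves from $(f(w),U^\circ)$;
\REPEAT
\STATE \emph{master} chooses $\theta\in U$ by this strategy, and an unserved set
$P$ in the cell $\theta$;
\STATE \emph{master} updates $w\leftarrow\arg\min_{z\in\W}M_P(z;w)$ and
broadcasts $w$;
\STATE \emph{workers} return $f_j(w)$ and $\nabla f_j(w)$;
\STATE \emph{master} stores the replies and deletes from $U$ the cells that are
no longer open;
\UNTIL{$|U|\le(1-\alpha)|U^\circ|$}
\ENDWHILE
\STATE \textbf{Output:} for each $P\in\F$, a stored model that serves $P$.
\end{algorithmic}
\end{algorithm}

\section{Families of Uncertainty Sets}

\subsection{The Star Number}

\head{Definition 4}{Star numbers} Let $0<\eta\le1$. An \emph{$\eta$-star} of
size $r$ consists of $P_1,\dots,P_r\in\F$ and $y^1,\dots,y^r\in[0,1]^N$ with
\begin{equation}\label{eq:star}
\sigma_{P_i}(y^l)\ge\sigma_{P_i}(y^i)+\eta\qquad\text{for all }l\ne i .
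\end{equation}
The star is \emph{linear} if there are $p^i\in P_i$ with
\begin{equation}\label{eq:lin}
(p^i)^\top y^i=\sigma_{P_i}(y^i),\qquad
(p^i)^\top y^l\ge(p^i)^\top y^i+\eta\quad\text{for all }l\ne i .
\end{equation}
The largest sizes of an $\eta$-star and of a linear $\eta$-star are denoted by
$\st(\eta)$ and $\stl(\eta)$. We set
\begin{equation}\label{eq:H}
H(\eps)=\frac1\eps\int_\eps^1\st(\eta)\,d\eta .
\end{equation}

Note that Eq.~\eqref{eq:lin} implies Eq.~\eqref{eq:star}, and that the two
coincide when all sets are single points. Both star numbers are non-increasing
in $\eta$ and depend on the family alone. Adding Eq.~\eqref{eq:star} for $(i,l)$
and for $(l,i)$ gives
\begin{equation}\label{eq:pair}
2\eta\le\big[\sigma_{P_i}(y^l)-\sigma_{P_l}(y^l)\big]
+\big[\sigma_{P_l}(y^i)-\sigma_{P_i}(y^i)\big].
\end{equation}
Thus two members of an $\eta$-star cannot share a cell at scale $\eta$, and
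\begin{equation}\label{eq:sn}
1\le\stl(\eta)\le\st(\eta)\le n(\eta).
\end{equation}

\subsection{Polyhedral Families}

A family has \emph{polyhedral type $A$} if every member can be written as
$\{p\in\R^N:Ap\le c\}$ with the same matrix $A$. The vectors $c$ may range over
any set, provided that the members are nonempty subsets of $\Delta_N$. The
$CD$-norm set of \cite{jiao}, a constrained version of the budget set of
\cite{bs}, is
\begin{equation}\label{eq:cd}
P_{q,\Gamma}=\Big\{p\in\Delta_N:\ |p_j-q_j|\le\widetilde p_j\ \ \forall j,\quad
\sum\nolimits_j|p_j-q_j|/\widetilde p_j\le\Gamma\Big\}.
\end{equation}
For fixed widths $\widetilde p_j>0$, expanding the absolute values shows that
$q$ and $\Gamma$ enter only the right-hand side. Hence any collection of these
sets has one polyhedral type. The same holds for boxes, and for polyhedra with
fixed normals. By Kantorovich duality it also holds for Wasserstein-1 balls with
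a fixed ground metric and arbitrary centers and radii.

\subsection{Convexly Parametrized Families}

A family $\{P_\theta:\theta\in\Theta\}$, with $\Theta\subseteq[0,1]^k$ convex,
is \emph{$(k,\kappa)$-convex} if $\theta\mapsto\sigma_{P_\theta}(y)$ is concave
and $\kappa$-Lipschitz for every $y\in[0,1]^N$. Here $\kappa>0$.

Concavity holds whenever the graph $\{(\theta,p):p\in P_\theta\}$ is convex.
This is the case for all six types in \cite{jiao}, intersected with $\Delta_N$,
when the following data depend affinely on $\theta$: the pair $(q,\Gamma)$ in
Eq.~\eqref{eq:cd}, the bounds of a box, the right-hand side of a polyhedron, or
the center and level of an ellipsoid, a KL ball or a Wasserstein-1 ball. For the
polyhedral types the Lipschitz condition follows from Hoffman's bound
\cite{hoffman}. For any type it holds with $\kappa=1/\rho$ if the family
extends, with nonempty sets and a convex graph, to the $\rho$-neighborhood of
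$\Theta$. Indeed, a concave function with values in $[0,1]$ on that neighborhood
is $(1/\rho)$-Lipschitz on $\Theta$.

\section{Convergence Analysis}

\head{Theorem 1}{Round complexity} Suppose that Assumption~1 holds. Let $\F$ be
any nonempty family of uncertainty sets, let $0<\eps\le1$, and put
$H=H(\eps/32)$. Then ONCE solves $\F$ deterministically in
\begin{equation}\label{eq:main}
\mathcal O\big(H\,\log^4\!H\;\log(2n(\eps))\big)
\end{equation}
rounds. The hidden constant is universal.
\pf See Appendix~A.

\head{Theorem 2}{Lower bound for all algorithms} There is a universal constant
$C\ge1$ such that, for every nonempty family $\F$ and all $\eps,\eta>0$ with
$C\eps\le\eta\le1$,
\[
R(\F,\eps)\ \ge\ \frac{\eta\,\stl(\eta)}{2C\eps}.
\]
In particular, $R(\F,\eps)\ge1/(2C\eps)$ for every family when $\eps\le1/C$.
\pf See Appendix~B.
\medskip

The proof of Theorem~1 does not depend on the prox-linear step. A \emph{descent
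oracle} consists of a set of models, one of which is given initially. Each model
$w$ has a loss vector $f(w)\in[0,1]^N$ and a subfamily of sets that
\emph{accept} it, and both are revealed when $w$ is obtained. A call specifies a
model $w$ obtained earlier and a set $P$ that does not accept it. The oracle
then returns a model $w'$ with $F_P(w')\le F_P(w)-\eps$. The task is to obtain
an accepted model for every $P\in\F$. Any local solver with a guaranteed
decrease and a stopping test available to the master has this form.

\head{Theorem 3}{Black-box complexity} Let $\F$ be any nonempty family and
$0<\eps\le1$. The number of calls in Eq.~\eqref{eq:main} suffices for every
descent oracle. Conversely, for every $\eta$ with $2\eps\le\eta\le1$, there is a
descent oracle on which every method needs at least
$\st(\eta)\lfloor\eta/(2\eps)\rfloor$ calls.

\pf Oracle calls produce legal replies in the descent game exactly as
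prox-linear steps do, so Appendix~A gives the upper bound.

For the lower bound, take an $\eta$-star of size $r=\st(\eta)$ and put
$K=\lfloor\eta/(2\eps)\rfloor$. The initial model has loss vector $\one$. The
other models are the pairs $(i,t)$ with $1\le i\le r$ and $1\le t\le K$, with
loss vectors $\frac12y^i+(\frac12-t\eps)\one\in[0,1]^N$. The set $P_i$ accepts
only $(i,K)$, and sets outside the star accept everything. A call for $P_i$
returns $(i,t+1)$ from $(i,t)$, and it returns $(i,1)$ from any other model. By
Eqs.~\eqref{eq:equiv} and \eqref{eq:star}, all those other models have
$F_{P_i}\ge\frac12\sigma_{P_i}(y^i)+\frac12$. So every call gains at least
$\eps$. To finish, a method must obtain all $rK$ pairs, and a call produces only
one. \eop

\noindent\textbf{Discussion.} For $0<\eps<1$ we have
\begin{equation}\label{eq:sup}
H(\eps)\le\frac{\ln(1/\eps)}{\eps}\,\sup_{\eps\le\eta\le1}\eta\,\st(\eta).
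\end{equation}
Hence the two bounds in Theorem~3 match, up to a constant change of $\eps$ and
logarithmic factors in $H$, $1/\eps$ and $n(\eps)$. The factor $\log(2n(\eps))$
is $\mathcal O(\log(2/\eps))$ for a Lipschitz family with a fixed number of
bounded parameters. Each round transmits $N(2d+1)$ real numbers. If the master
hears from each worker at least once every $\tau$ iterations, as assumed in
\cite{jiao}, a round can be completed in $\mathcal O(\tau)$ master iterations by
waiting for all replies.

\section{Unified Complexity Analysis}

We now apply these results to the families of Section~IV. The symbols
$\widetilde{\mathcal O}$ and $\widetilde\Theta$ hide powers of $\log(1/\eps)$.
The resulting rates are collected in Table~\ref{tab}.

\head{Theorem 4}{Polyhedral families} Let $A$ have $m$ rows. Every nonempty
family $\F$ of polyhedral type $A$ satisfies
\begin{equation}\label{eq:poly}
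\stl(\eta)\le\st(\eta)\le(m+1)^N\stl(\eta).
\end{equation}
Moreover, there are $c_A,C_A>0$, depending only on $A$, such that for every such
family and all $0<\eps\le1/(2C)$,
\[
c_A\,\frac{H(C\eps)}{\log(1/\eps)}\ \le\ R(\F,\eps)\ \le\
C_A\,H(\eps/32)\log^5(1/\eps).
\]
Consequently,
\[
\limsup_{\eps\to0}\frac{\log R(\F,\eps)}{\log(1/\eps)}
=\max\Big\{1,\ \limsup_{\eta\to0}\frac{\log\st(\eta)}{\log(1/\eta)}\Big\}.
\]

\pf Take an $\eta$-star, and let $p^i$ maximize $p^\top y^i$ over $P_i$. By
linear programming optimality and Carath\'eodory's theorem, $y^i$ lies in the
cone generated by a set $I_i$ of at most $N$ rows of $A$ that are active at
$p^i$. There are at most $(m+1)^N$ possible sets $I_i$. Keep the indices with
the most frequent one. For two kept indices $i$ and $l$, the vector $y^l$ lies
in a cone of rows active at $p^i$. Hence $p^i$ also maximizes $p^\top y^l$ over
$P_i$, and Eq.~\eqref{eq:star} becomes Eq.~\eqref{eq:lin}. This proves
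Eq.~\eqref{eq:poly}. The lower bound on $R$ follows from Theorem~2 and
Eq.~\eqref{eq:sup}.

Each member of $\F$ has at most $m^N$ vertices. Round all their coordinates down
to multiples of $\eta/(4N)$. If two members have the same set of rounded
vertices, their support functions differ by at most $\eta/4$ on $[0,1]^N$.
Therefore $\log n(\eta)\le Nm^N\log(1+4N/\eta)$. By Eq.~\eqref{eq:sn}, both
logarithms in Eq.~\eqref{eq:main} are $\mathcal O(\log(1/\eps))$ with constants
depending on $A$, which gives the upper bound.

In the last display, ``$\le$'' follows from the upper bound and
Eq.~\eqref{eq:H}. The reverse inequality follows from Eq.~\eqref{eq:poly} and
Theorem~2 with $\eta=1$ and with $\eta=C\eps$. \eop

\head{Theorem 5}{Convexly parametrized families} Let $\F$ be
$(k,\kappa)$-convex.
\begin{enumerate}
\item[(a)] We have $\st(\eta)=\mathcal O(\eta^{-k/2})$ and, for $\eps\le1/2$,
\[
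R(\F,\eps)=\mathcal O\big(\eps^{-\max\{1,k/2\}}\log^6(1/\eps)\big),
\]
with constants depending only on $k$ and $\kappa$.
\item[(b)] Suppose also that $\Theta=[0,1]^k$ and that some affine map
$E:\R^N\to\R^k$ satisfies $\|E(p)-\theta\|_\infty\le1/4$ for all
$\theta\in\Theta$ and $p\in P_\theta$. Then $\stl(\eta)=\Omega(\eta^{-k/2})$
and, for $\eps\le1/C$, $R(\F,\eps)=\Omega(\eps^{-\max\{1,k/2\}})$, with
constants depending on $k$ and $E$.
\end{enumerate}
\pf See Appendix~C.
\medskip

The condition in (b) holds when the prior is an injective affine function of
$\theta$ and each set stays sufficiently close to its prior. For comparison, a
$(k,\kappa)$-convex family has a grid partition with $\mathcal O(\eps^{-k})$
cells. Closing them by separate runs takes $\mathcal O(\eps^{-k-1})$ rounds.
Closing them along a path of length $\mathcal O(\eps^{1-k})$ with warm starts
takes $\mathcal O(\eps^{-k})$ rounds, because the objective rises by at most
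$\kappa$ times the length of the path. For $k\ge2$, Theorem~5 halves this
exponent.

The next two corollaries show that the number of parameters does not by itself
determine the cost.

\head{Corollary 1}{All priors and all budgets} Fix $N\ge2$ and positive widths.
The family of all sets in Eq.~\eqref{eq:cd}, with $q\in\Delta_N$ and
$\Gamma\ge0$, has
$R(\F,\eps)=\widetilde\Theta(\eps^{-\max\{1,(N-1)/2\}})$ as $\eps\to0$. The
constants depend on $N$ and the widths. The exponent is the same as for
$\Gamma=0$ alone.

\pf The points $p^i$ of a linear star form a star for the family of all
singletons in $\Delta_N$. That family is $(N-1,\sqrt N)$-convex when
parametrized by the first $N-1$ coordinates. Theorem~5(a) and
Eq.~\eqref{eq:poly} give $\st(\eta)=\mathcal O(\eta^{-(N-1)/2})$, and Theorem~4
gives the upper bound. For the lower bound, apply Theorem~5(b) to the subfamily
with $\Gamma=0$ and $q_j=\theta_j/N$ for $j<N$. \eop

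\head{Corollary 2}{Sliding windows} Fix $k$, and take $k$ groups of $2M$ workers
with $M\ge1/\eps$. For $\theta\in\{0,1/M,\dots,1\}^k$, let $q^\theta$ be uniform
on the union, over the groups $i$, of the workers
$M\theta_i+1,\dots,M\theta_i+M$ of group $i$. The family of singletons
$\{q^\theta\}$ has $R(\F,\eps)=\widetilde\Theta(\eps^{-k})$ as $\eps\to0$, with
constants depending only on $k$.

\pf The total variation distance between $q^\theta$ and $q^{\theta'}$ is
$\|\theta-\theta'\|_1/k$. Hence $\st(\eta)\le n(\eta)=\mathcal O(\eta^{-k})$,
and Theorem~1 gives the upper bound. Let $y^\theta$ be $0$ on the support of
$q^\theta$ and $1$ elsewhere. Then
$(q^\theta)^\top y^{\theta'}=\|\theta-\theta'\|_1/k$. For $\eta\ge1/M$, a
subgrid of spacing $\lceil k\eta M\rceil/M\le2k\eta$ is therefore a linear
$\eta$-star of size at least $(2k\eta)^{-k}$. Apply Theorem~2 with
$\eta=C\eps$. \eop

\begin{table}[t]
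\centering
\caption{Round complexity under Assumption 1. See the cited statements for the
dependence of the constants.}\label{tab}
\renewcommand\arraystretch{1.35}
\begin{tabular}{l|c|l}
\toprule
Family & Rounds & Source\\ \midrule
One uncertainty set & $\Theta(\eps^{-1})$ & \cite{dp,cdhs}; Theorem 2\\
$(k,\kappa)$-convex, $k\le2$ & $\widetilde\Theta(\eps^{-1})$ & Theorems 2 and 5\\
$(k,\kappa)$-convex, $k\ge3$, condition (b) & $\widetilde\Theta(\eps^{-k/2})$ &
Theorem 5\\
All $CD$-norm sets with fixed widths &
$\widetilde\Theta(\eps^{-\max\{1,(N-1)/2\}})$ & Corollary 1\\
$k$ sliding windows, $M\ge1/\eps$ & $\widetilde\Theta(\eps^{-k})$ &
Corollary 2\\
Polyhedral type with $\st(\eta)=\Theta(\eta^{-\beta})$ &
$\widetilde\Theta(\eps^{-\max\{1,\beta\}})$ & Theorem 4\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textit{\textbf{Overview of the proof of Theorem 1.}} Each move gains
$\delta$ on the current objective, and switching to another set may lose part of
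the gain. The proof has three steps. 1) Lemma~1 shows, by duality, that a random
pair of a model and a set can be re-paired so that each model is spread over
many sets. The average loss is controlled by the star number. 2) Lemma~2 fixes
an opponent that closes few cells and builds a random play against it. Switches
occur at all dyadic time scales, and each is charged to the cells closed just
before it. The difficulty is to keep the play away from cells that it has itself
closed. We do so by hiding its past among independent copies and preserving the
law of the current set conditionally on all the copies. 3) Lemma~3 observes that
this play would drive the objective below zero. So no such opponent exists, and
the master has a winning strategy.

\section{Limitations and Future Work}

Our bounds concern communication. The strategy of ONCE is defined by backward
induction, and the master must also decide which cells remain open. We give no
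efficient procedure for either task and report no experiments. A polynomial-time
schedule with the same guarantee is the main open problem.

For non-polyhedral families outside Theorem~5, the bound for all algorithms uses
$\stl$ while the upper bound uses $\st$, and we have not closed this gap. The
constants in Theorem~4 may be exponential in a power of $N$. The factor
$\log n(\eps)$ can be a power of $1/\eps$ for infinite-dimensional families.
Stochastic gradients, local steps and gains from asynchronous updating are not
treated.

\section{Conclusion}

For smooth bounded losses with exact gradients, we have bounded the number of
rounds needed to serve any family of uncertainty sets by an integral of its star
number, up to logarithmic factors that include the logarithm of a covering
number. The bound is nearly optimal for black-box descent methods on every
family, and for all randomized algorithms on every family of a fixed polyhedral
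type. For a Lipschitz family that is jointly convex in the degree of robustness
and one parameter of the prior, both can be chosen after training at a
polylogarithmic cost in rounds.

\appendices

\section{Proof of Theorem 1}

Fix $0<\eps\le1$. Recall that $\delta=\eps/2$ and $H=H(\eps/32)$, and that $J$,
$T$ and $\alpha$ are given by Eq.~\eqref{eq:par}. Put
\[
\Lambda=4\int_{\eps/32}^1\st(\eta)\,d\eta=\frac{\eps H}8 .
\]
Since $\st\ge1$, we have $H\ge31/\eps$. All random variables in this appendix
have finite support.

We use the Motzkin--Straus theorem \cite{ms} in the following form. Suppose that
a finite graph has no independent set of more than $r$ vertices, and that its
vertices carry nonnegative weights of total $\pi$. Then the sum of the products
of weights, over all ordered pairs of equal or adjacent vertices, is at least
$\pi^2/r$.

\head{Lemma 1}{Spreading} Let a random variable $\omega$ determine a vector
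$y_\omega\in[0,1]^N$ and a set $\theta_\omega\in\F$, and let $\mu$ be the law of
$\theta_\omega$. For every real $s\ge1$ there are probability distributions
$Q(\omega,\cdot)$ on the support of $\mu$ such that
\begin{gather}
Q(\omega,\theta)\le s\mu(\theta),\qquad \E\,Q(\omega,\theta)=\mu(\theta),
\label{eq:Q}\\
\E\sum_\theta Q(\omega,\theta)\,\sigma_\theta(y_\omega)
\le\E\,\sigma_{\theta_\omega}(y_\omega)+\frac\delta4+\frac\Lambda s .
\label{eq:Qcost}
\end{gather}

\pf \emph{Step 1: duality.} Minimize the left side of Eq.~\eqref{eq:Qcost} over
distributions $Q(\omega,\cdot)$ satisfying Eq.~\eqref{eq:Q}. This linear program
is feasible, since $Q(\omega,\cdot)=\mu$ is allowed. Let $\omega'$ be an
independent copy of $\omega$. By duality, the minimum equals
\begin{equation}\label{eq:dual}
\max_{a,b}\ \Big\{\E\,a_\omega+\E\,b_{\theta_\omega}
-s\,\E\,g(\omega,\theta_{\omega'})_+\Big\},
\qquad g(\omega,\theta):=a_\omega+b_\theta-\sigma_\theta(y_\omega).
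\end{equation}

We choose a convenient maximizer. For a finitely supported real variable $X$,
the function $t\mapsto t-s\,\E(t-X)_+$ is maximized at the quantile
$\min\{t:\Pr(X\le t)\ge1/s\}$. Start from any maximizer of Eq.~\eqref{eq:dual}.
First replace each $a_\omega$ by this quantile of
$\sigma_\theta(y_\omega)-b_\theta$ under $\theta\sim\mu$. For different values
of $\omega$ these variables differ pointwise by at most $1$, so
\begin{equation}\label{eq:osc}
\max_\omega a_\omega-\min_\omega a_\omega\le1 .
\end{equation}
Then replace each $b_\theta$ by the same quantile of
$\sigma_\theta(y_\omega)-a_\omega$ over $\omega$. Neither replacement lowers the
dual objective. Now $b_\theta=\sigma_\theta(y_{\bar\omega})-a_{\bar\omega}$ for
some $\bar\omega$ depending on $\theta$, and Eq.~\eqref{eq:osc} gives $g\le2$
everywhere.

After subtracting $\E\,\sigma_{\theta_\omega}(y_\omega)$ from
Eq.~\eqref{eq:dual}, it remains to prove
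\begin{equation}\label{eq:goal}
\E\,g(\omega,\theta_\omega)\le
s\,\E\,g(\omega,\theta_{\omega'})_++\frac\delta4+\frac\Lambda s .
\end{equation}

\emph{Step 2: independent sets are stars.} For $0<\eta\le1$ let
\[
\pi_1(\eta)=\Pr\big(g(\omega,\theta_\omega)>2\eta\big),\qquad
\pi_2(\eta)=\Pr\big(g(\omega,\theta_{\omega'})>\eta\big).
\]
Form a graph on the outcomes $v$ of $\omega$ with $g(v,\theta_v)>2\eta$. Join
distinct $v,v'$ if $g(v,\theta_{v'})>\eta$ or $g(v',\theta_v)>\eta$. If $v\ne v'$
are not adjacent, then $g(v,\theta_v)-g(v',\theta_v)>\eta$, that is,
\[
\big[\sigma_{\theta_v}(y_{v'})-a_{v'}\big]
-\big[\sigma_{\theta_v}(y_v)-a_v\big]>\eta .
\]
Put $\widetilde y_v=\frac12\big(y_v+(\max a-a_v)\one\big)$, which lies in
$[0,1]^N$ by Eq.~\eqref{eq:osc}. By Eq.~\eqref{eq:equiv}, the pairs
$(\theta_v,\widetilde y_v)$ over an independent set form an $(\eta/2)$-star. So
no independent set has more than $\st(\eta/2)$ vertices.

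Weight each vertex by its probability. If $\omega$ and $\omega'$ are equal or
adjacent vertices, then $g(\omega,\theta_{\omega'})>\eta$ or
$g(\omega',\theta_\omega)>\eta$. The Motzkin--Straus theorem therefore gives
$2\pi_2(\eta)\ge\pi_1(\eta)^2/\st(\eta/2)$, and hence
\begin{equation}\label{eq:am}
2\pi_1(\eta)\le2\sqrt{2\,\st(\eta/2)\,\pi_2(\eta)}
\le s\,\pi_2(\eta)+\frac{2\,\st(\eta/2)}s .
\end{equation}

\emph{Step 3: integration.} Since $g\le2$, we have
$\E\,g(\omega,\theta_\omega)\le\int_0^12\pi_1(\eta)\,d\eta$. Use $\pi_1\le1$ on
$(0,\eps/16)$ and Eq.~\eqref{eq:am} on the remaining interval:
\[
\E\,g(\omega,\theta_\omega)\le\frac\eps8+s\int_0^1\pi_2(\eta)\,d\eta
+\frac2s\int_{\eps/16}^1\st(\eta/2)\,d\eta
\le\frac\delta4+s\,\E\,g(\omega,\theta_{\omega'})_++\frac\Lambda s .
\]
This is Eq.~\eqref{eq:goal}. \eop

For the next lemma, fix a position $(y^\circ,U^\circ)$ with
$U^\circ\ne\emptyset$. Let $\nu$ be the uniform distribution on $U^\circ$. For a
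distribution $\mu$ on $U^\circ$, put
$\|\mu\|^2=\sum_\theta\mu(\theta)^2/\nu(\theta)$. Then $\|\nu\|=1$, and the
Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\mu(Z)\le\|\mu\|\sqrt{\nu(Z)}\qquad(Z\subseteq U^\circ).
\end{equation}

Call a deterministic strategy of the opponent \emph{resistant} if, starting from
this position and against any $T$ moves of the master, it always replies legally
and keeps $\nu(U^\circ\setminus U)<\alpha$. Suppose that one is fixed. A
\emph{history} is a play of at most $T$ moves consistent with it. There are
finitely many histories. For a history $x$ of fewer than $T$ moves and for
$\theta\in U^\circ$, define $\mathrm{next}(x,\theta)$ as follows. If $\theta$
belongs to the current set $U$ of $x$, append the move $\theta$ and the
opponent's reply. Otherwise leave $x$ unchanged. We write $(y_t,U_t)$ for the
final position of a history $x_t$.

\head{Lemma 2}{Random play} Fix a resistant strategy. Let $0\le h\le J$ be an
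integer, $\ell=2^h$ and $\rho=\sqrt{1+1/J}$. Let $(x_0,\theta_0)$ be any random
pair in which $x_0$ is a history of at most $T-\ell$ moves and
$\theta_0\in U^\circ$. Denote the law of $\theta_0$ by $\mu$. Then the law of
this pair extends to a joint law of $(x_0,\theta_0,\dots,\theta_{\ell-1})$ such
that, with $x_{t+1}=\mathrm{next}(x_t,\theta_t)$:
\begin{enumerate}
\item[(i)] every $\theta_t$ has law $\mu$;
\item[(ii)] $\displaystyle
\sum_{t=1}^{\ell-1}\E\big[\sigma_{\theta_t}(y_t)-\sigma_{\theta_{t-1}}(y_t)\big]
\le\frac{(\ell-1)\delta}4+\frac{h\Lambda}\alpha\,\E\,\nu(U_0\setminus U_\ell)$;
\item[(iii)] $\Pr(\theta_t\in U_0\setminus U_t)\le
h\rho^h\sqrt{2J\alpha}\,\|\mu\|$ for $0\le t<\ell$.
\end{enumerate}

\pf We use induction on $h$, simultaneously for all laws of $(x_0,\theta_0)$.
For $h=0$, the sum in (ii) is empty and the event in (iii) is impossible.

Let $h\ge1$ and $\ell'=\ell/2$. Apply the induction hypothesis to
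$(x_0,\theta_0)$, and write $\omega=(x_0,\theta_0,\dots,\theta_{\ell'-1})$ for
the resulting first half. It determines $x_{\ell'}$ and the set
$Z_\omega=U_0\setminus U_{\ell'}$ of cells closed during that half. Put
$\xi=\E\,\nu(Z_\omega)$. Resistance gives $\xi<\alpha$.

If $\xi=0$, then $U_{\ell'}=U_0$ almost surely. Set
$\theta_{\ell'}=\theta_{\ell'-1}$ and apply the induction hypothesis to
$(x_{\ell'},\theta_{\ell'})$. The term $t=\ell'$ in (ii) vanishes, and
(i)--(iii) follow from the corresponding statements for the two halves.

Assume now that $\xi>0$, and set
\[
s=\alpha/\xi\ge1,\qquad m=\lceil Js\rceil\le2Js .
\]
Apply Lemma~1 with $y_\omega=y_{\ell'}$ and $\theta_\omega=\theta_{\ell'-1}$,
which has law $\mu$. Let $Q$ be the resulting kernel.

\emph{Construction.} Draw independent copies $\Omega=(\omega_1,\dots,\omega_m)$
of $\omega$ and an independent uniform index $I\in\{1,\dots,m\}$. Take
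$\omega_I$ as the first half of the play. It has the same law as $\omega$. Draw
$\theta_{\ell'}$ from $Q(\omega_I,\cdot)$. Conditionally on $\Omega$, but not on
$I$, the law of $\theta_{\ell'}$ is
\[
\mu_\Omega=\frac1m\sum_{i=1}^mQ(\omega_i,\cdot).
\]
For each value of $\Omega$, apply the induction hypothesis to the conditional
law of $(x_{\ell'},\theta_{\ell'})$ given $\Omega$. This is allowed because
$x_{\ell'}$ has at most $T-\ell'$ moves. Draw
$\theta_{\ell'+1},\dots,\theta_{\ell-1}$ from the extension so obtained,
conditionally on $(x_{\ell'},\theta_{\ell'})$. Given $\Omega$, the second half
then satisfies (i)--(iii) with $h-1$ and $\mu_\Omega$ in place of $h$ and $\mu$.

\emph{Proof of (i).} The claim holds in the first half. For $t\ge\ell'$, the law
of $\theta_t$ is $\E\,\mu_\Omega$, which equals $\mu$ by Eq.~\eqref{eq:Q}.

\emph{Proof of (ii).} Put $\xi'=\E\,\nu(U_{\ell'}\setminus U_\ell)$, so that
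$\xi+\xi'=\E\,\nu(U_0\setminus U_\ell)$. The terms with $t<\ell'$ contribute at
most $(\ell'-1)\delta/4+(h-1)\Lambda\xi/\alpha$. By Eq.~\eqref{eq:Qcost}, the
term $t=\ell'$ contributes at most
$\delta/4+\Lambda/s=\delta/4+\Lambda\xi/\alpha$. After averaging over $\Omega$,
the terms with $t>\ell'$ contribute at most
$(\ell'-1)\delta/4+(h-1)\Lambda\xi'/\alpha$. The sum of the three bounds is at
most the right side of (ii).

\emph{Proof of (iii).} For $t<\ell'$ this follows from the induction hypothesis.
Let $t\ge\ell'$. By independence and Eq.~\eqref{eq:Q},
\[
\E\,\mu_\Omega(\theta)^2\le\mu(\theta)^2+\frac1m\,\E\,Q(\omega,\theta)^2
\le\Big(1+\frac sm\Big)\mu(\theta)^2 .
\]
Therefore $\E\|\mu_\Omega\|^2\le\rho^2\|\mu\|^2$. The set
$U_0\setminus U_{\ell'}=Z_{\omega_I}$ is contained in
$Z_\Omega=\bigcup_iZ_{\omega_i}$. The latter set is determined by $\Omega$, and
$\E\,\nu(Z_\Omega)\le m\xi\le2J\alpha$. Since $\theta_t$ has law $\mu_\Omega$
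given $\Omega$, Eq.~\eqref{eq:cs} and the Cauchy--Schwarz inequality yield
\[
\Pr(\theta_t\in U_0\setminus U_{\ell'})\le\E\,\mu_\Omega(Z_\Omega)
\le\sqrt{\E\|\mu_\Omega\|^2}\,\sqrt{\E\,\nu(Z_\Omega)}
\le\rho\sqrt{2J\alpha}\,\|\mu\| .
\]
The induction hypothesis for the second half gives
\[
\Pr(\theta_t\in U_{\ell'}\setminus U_t)
\le(h-1)\rho^{h-1}\sqrt{2J\alpha}\;\E\|\mu_\Omega\|
\le(h-1)\rho^h\sqrt{2J\alpha}\,\|\mu\| .
\]
Adding the last two displays proves (iii). \eop

\head{Lemma 3}{Progress in one stage} From every position $(y^\circ,U^\circ)$
with $U^\circ\neq\emptyset$, the master forces $|U|\le(1-\alpha)|U^\circ|$
within $T$ moves.

\pf Suppose not. By Definition~3, if the master does not force the condition
within $t\ge1$ moves, then the condition fails at present, and every move has a
legal reply after which the master does not force it within $t-1$ moves.
Selecting such replies defines a resistant strategy.

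Apply Lemma~2 with $h=J$, the empty history $x_0$, and $\theta_0\sim\nu$. Since
$\rho^J\le\sqrt e$, part (iii) gives
\[
\Pr(\theta_t\notin U_t)\le\sqrt{2eJ^3\alpha}=\sqrt{2e/100}<\tfrac14 .
\]
If $\theta_t\in U_t$, then
$\sigma_{\theta_t}(y_{t+1})\le\sigma_{\theta_t}(y_t)-\delta$ by
Eq.~\eqref{eq:legal}. Otherwise $y_{t+1}=y_t$. Now take expectations in the
identity
\[
\sigma_{\theta_{T-1}}(y_T)-\sigma_{\theta_0}(y_0)
=\sum_{t=0}^{T-1}\big[\sigma_{\theta_t}(y_{t+1})-\sigma_{\theta_t}(y_t)\big]
+\sum_{t=1}^{T-1}\big[\sigma_{\theta_t}(y_t)-\sigma_{\theta_{t-1}}(y_t)\big].
\]
The left side is at least $-1$. The first sum has expectation at most
$-3\delta T/4$. By (ii) and resistance, the second has expectation at most
$\delta T/4+J\Lambda$. Hence
\[
T\le\frac{2(1+J\Lambda)}\delta=\frac4\eps+\frac{JH}2<JH,
\]
where we used $H\ge31/\eps$. This contradicts Eq.~\eqref{eq:par}. \eop

\noindent\textbf{\textit{Proof of Theorem 1:}} As shown in
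Section~\ref{sec:alg}, each iteration of Algorithm~\ref{alg} is a move followed
by a legal reply. By Lemma~3, a stage takes at most $T$ rounds. After $i$ stages
we have $|U|\le n(\eps)e^{-\alpha i}$, so there are at most
$1+\alpha^{-1}\ln n(\eps)$ stages. When $U$ is empty, every member of $\F$ is
served by a stored model. Since $H\ge31$, we have $J\ge2$, and the minimality of
$J$ gives $2^{J-1}<(J-1)H$. Thus $T<2JH$ and $J=\mathcal O(\log H)$. The number
of rounds is at most
\[
1+2JH\big(1+100J^3\ln n(\eps)\big),
\]
which is Eq.~\eqref{eq:main}. \eop

\section{Proof of Theorem 2}

We use the following result of Carmon, Duchi, Hinder and Sidford
\cite[Sections 4 and 5]{cdhs}.

\head{Lemma 4}{Hard smooth function \cite{cdhs}} There is a universal constant
$C_0\ge1$ with the following property. For every integer $K\ge1$ and every
$\zeta\in(0,1)$, there are a dimension $d'$ and a random $C^\infty$ function
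$\phi:\R^{d'}\to\R$ such that $|\phi|$, $\|\nabla\phi\|$ and
$\|\nabla^2\phi\|$ are at most $C_0$ everywhere. For every randomized algorithm
that queries values and derivatives of $\phi$, with probability at least
$1-\zeta$ each of its first $K$ queries $v$ satisfies
\begin{equation}\label{eq:hard}
\|\nabla\phi(v)+v/5\|>\frac1{2\sqrt K}.
\end{equation}

In \cite{cdhs} the randomly rotated hard function of chain length $K$ has the
form $\Phi(x)+\|x\|^2/10$, with $|\Phi|=\mathcal O(K)$,
$\|\nabla\Phi\|=\mathcal O(\sqrt K)$ and $\|\nabla^2\Phi\|=\mathcal O(1)$. With
probability at least $1-\zeta$ its gradient has norm above $1/2$ at the first
$K$ queries. Lemma~4 is this statement for $\phi(v)=\Phi(\sqrt Kv)/K$.

\medskip\noindent\emph{Step 1: the instance.} Take a linear $\eta$-star
$(P_i,y^i,p^i)$ of size $r=\stl(\eta)$. Let $\phi_1,\dots,\phi_r$ be independent
copies of $\phi$, with $\zeta=1/(4r)$ and with $K$ chosen below. Fix a
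$C^\infty$ function $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,0.6]$ and $1$
on $[0.8,\infty)$. Define
\[
\W=\{(u,v):u\in\Delta_r,\ \|v\|\le5C_0\},\qquad
G(u,v)=\frac{\|v\|^2}{10}+\sum_{i=1}^r\chi(u_i)\phi_i(v).
\]
Near each point of $\W$, at most one term of the sum is nonzero. Hence a
universal constant $C_1\ge1$ bounds $|G|$, $\|\nabla G\|$ and $\|\nabla^2G\|$ on
$\W$. Set
\[
C=64C_1^2,\qquad K=\Big\lfloor\frac\eta{C\eps}\Big\rfloor\ge1,\qquad
\beta=\frac\eta{8C_1},\qquad L=\beta C_1=\frac\eta8,
\]
and let
\[
f_j(u,v)=\frac14+\frac12\sum_{l=1}^ru_l\,y^l_j+\beta\,G(u,v).
\]
Since $|\beta G|\le1/8$, these losses satisfy Assumption~1. The term $\beta G$
is common to all workers, so by Eq.~\eqref{eq:equiv} it passes additively
through $\sigma_P$.

\medskip\noindent\emph{Step 2: models that serve $P_i$.} Let $w=(u,v)\in\W$.
Suppose first that $t:=1-u_i>0.2$. By Eq.~\eqref{eq:lin},
\[
\sigma_{P_i}\Big(\sum\nolimits_lu_ly^l\Big)\ge\sum\nolimits_lu_l\,(p^i)^\top y^l
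\ge\sigma_{P_i}(y^i)+\eta t .
\]
Take $z=(e_i,v)$ in Definition~1, where $e_i$ is the $i$-th vertex of
$\Delta_r$. Since $\|z-w\|\le\sqrt2\,t$ and $t\le1$,
\[
\G_{P_i}(w)\ge\frac{\eta t}2-\beta C_1\sqrt2\,t-Lt^2
\ge\eta t\,\frac{3-\sqrt2}8>\frac\eta{30}>\eps .
\]

Suppose next that $u_i\ge0.8$. Then $\gamma:=\nabla_vG(w)=\nabla\phi_i(v)+v/5$.
The point $z=(u,v-\gamma/C_1)$ lies in $\W$, because
\[
\|v-\gamma/C_1\|\le\Big(1-\frac1{5C_1}\Big)5C_0+\frac{C_0}{C_1}=5C_0 .
\]
It gives
$\G_{P_i}(w)\ge\beta\|\gamma\|^2/(2C_1)=\eta\|\gamma\|^2/(16C_1^2)$. If $v$
satisfies Eq.~\eqref{eq:hard} for $\phi_i$, this exceeds $\eta/(CK)\ge\eps$.

Combining the two cases, a model $(u,v)$ cannot serve $P_i$ if $v$ satisfies
Eq.~\eqref{eq:hard} for $\phi_i$.

\medskip\noindent\emph{Step 3: counting rounds.} Consider an algorithm that uses
fewer than $rK$ rounds. Say that a round at $(u,v)$ \emph{touches} $i$ if
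$u_i>0.6$. A round touches at most one index, and the replies to a round that
does not touch $i$ do not involve $\phi_i$.

Fix $i$ and condition on $(\phi_l)_{l\ne i}$. List the $v$-components of the
rounds that touch $i$, followed by the $v$-component of the model assigned to
$P_i$. This is the query sequence of a randomized algorithm with access to
$\phi_i$. By Lemma~4 and a union bound, with probability at least $3/4$ every
entry among the first $K$ of the $i$-th list satisfies Eq.~\eqref{eq:hard} for
$\phi_i$, for all $i$ at once.

Some index $i$ is touched at most $K-1$ times. The model assigned to that $P_i$
is then among the first $K$ entries of its list, and by Step~2 it does not serve
$P_i$. So the algorithm fails with probability at least $3/4$ on the random
instance, and hence on some fixed instance. We conclude that
$R(\F,\eps)\ge rK\ge\eta\,\stl(\eta)/(2C\eps)$. \eop

\section{Proof of Theorem 5}

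\noindent\emph{Part (a).} The exponent $k/2$ is the classical one for
approximating convex bodies \cite{dudley}. We derive it with Minty's change of
variables \cite{minty}. Take an $\eta$-star $(P_{\theta^i},y^i)$ and put
$\psi_i(\theta)=\sigma_{P_\theta}(y^i)$. Each $\psi_i$ extends to a concave
$\kappa$-Lipschitz function on $\R^k$, so it has a supergradient $g^i$ at
$\theta^i$ with $\|g^i\|\le\kappa$. For $l\ne i$, Eq.~\eqref{eq:pair} and the
inequality $\langle a,b\rangle\le\|a+b\|^2/4$ give
\[
2\eta\le\big[\psi_l(\theta^i)-\psi_l(\theta^l)\big]
+\big[\psi_i(\theta^l)-\psi_i(\theta^i)\big]
\le\langle g^l-g^i,\theta^i-\theta^l\rangle
\le\frac\kappa4\Big\|\Big(\theta^i-\frac{g^i}\kappa\Big)
-\Big(\theta^l-\frac{g^l}\kappa\Big)\Big\|^2 .
\]
The points $\theta^i-g^i/\kappa$ thus lie in $[-1,2]^k$ and are
$\sqrt{8\eta/\kappa}$-separated. A volume bound gives
$\st(\eta)=\mathcal O(\eta^{-k/2})$. Therefore $H(\eps/32)$ is
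$\mathcal O(1/\eps)$ for $k=1$, $\mathcal O(\eps^{-1}\log(1/\eps))$ for $k=2$,
and $\mathcal O(\eps^{-k/2})$ for $k\ge3$. A grid on $\Theta$ shows that
$n(\eps)=\mathcal O(\eps^{-k})$. Theorem~1 completes the proof of (a).

\medskip\noindent\emph{Part (b).} We use the saddle point of the Brier score,
as in \cite{gd}. Let $p(\theta)$ be the point of $P_\theta$ of least Euclidean
norm. By the Lipschitz condition and Eq.~\eqref{eq:equiv}, the map
$\theta\mapsto P_\theta$ is continuous in the Hausdorff distance. Hence
$p(\theta)$ is continuous.

For $z\in[\frac14,\frac34]^k$, the map $\theta\mapsto z+\theta-E(p(\theta))$
sends $[0,1]^k$ into itself. By Brouwer's theorem, $E(p(\theta))=z$ for some
$\theta$. Let $\lambda>0$ be a Lipschitz constant of $E$, and let $z$ range over
a grid of spacing $\lambda\sqrt{2\eta}$. We obtain $\Omega(\eta^{-k/2})$
parameters $\theta^i$ whose points $p^i=p(\theta^i)$ are
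$\sqrt{2\eta}$-separated.

Define $y^i_j=\frac12\|p^i-e_j\|^2\in[0,1]$, where $e_j$ is the $j$-th vertex of
$\Delta_N$. For every $p\in\Delta_N$,
\[
p^\top y^i=\tfrac12\big(1+\|p^i\|^2\big)-p^\top p^i .
\]
The least-norm point $p^i$ minimizes $p^\top p^i$ over $P_{\theta^i}$, so it
maximizes $p^\top y^i$ there. Moreover, for $l\ne i$,
\[
(p^i)^\top y^l-(p^i)^\top y^i=\tfrac12\|p^i-p^l\|^2\ge\eta .
\]
This is a linear $\eta$-star, so $\stl(\eta)=\Omega(\eta^{-k/2})$. Applying
Theorem~2 with $\eta=C\eps$ and with $\eta=1$ proves (b). \eop

\end{document}
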